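# THE WORST-CASE RATE OF THE NORMAL COMPLIANCE PENALTY IN POLYCONVEX ELASTICITY WITH $p>3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the contact model of Schiela and Stoecklein, in which a flat part of the boundary of a Lipschitz body must stay above a plane, and the $k$-th power of the violation is penalized with weight $\gamma$. The material is homogeneous, polyconvex and coercive in $W^{1,p}$, $p>3$. Under their hypotheses and one further growth condition, automatic for isotropic materials, the energy error and the violation are $O(\gamma^{-\rho_*})$ with $\rho_*=(p-3)/((k+1)p-3k+1)$. We show that no larger exponent is valid, even for an isotropic material and a fixed load in some $L^q$, $q>1$. For $p>4$, the order $\gamma^{-\rho_*}$ is attained under a bounded load, with an injective global minimizer whose contact force is a Dirac measure. In the examples, unconstrained parts of the body pass below the plane, as the model permits.

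## 1. Introduction

Contact constraints are commonly treated by penalty methods, whose usefulness depends on how quickly the error decays as the penalty parameter $\gamma$ grows. In linear elasticity, rates follow from Sobolev regularity of the solution [5]. At finite strain, solutions are obtained as global minimizers of polyconvex energies [1, 6]. Little is known about their regularity, and the contact force is in general only known to be a measure [11].

Schiela and Stoecklein [10], see also [13], nevertheless obtained a rate by combining outer variations [3] with a technique from state constrained control [7]. For $p>3$, they bound the constraint violation and the energy error by

$$C\gamma^{-\frac{\beta}{(k-1)\beta+2}},\qquad \beta=1-\frac3p. \tag{1.1}$$

This rate determines the weight in their regularization of optimal control problems. Their experiments with $k=3$ show the exponent $1/2$, while (1.1) gives at most $1/4$, and they suggest that the theory may be improved. To our knowledge, no lower bounds are available.

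In this work, we show that the optimal exponent in their setting, for isotropic materials, is

$$\rho_*:=\frac{\beta_*}{(k-1)\beta_*+2},\qquad \beta_*:=\frac{p-3}{p-1}. \tag{1.2}$$

For $p=6$ and $k=3$, the exponent $1/6$ in (1.1) can thus be raised to $3/16$ and no further.

The paper is organized as follows. Section 2 fixes the assumptions. In Section 3, we prove the upper bound, uniformly for loads bounded in $L^1$. We add to the argument of [10] a one-sided translation at the boundary, an idea used by Savaré [9] for elliptic problems on Lipschitz domains.

In Section 4, we show that this uniform bound is sharp on a cube, for every admissible material with $p$-growth. There, the load depends on $\gamma$.

Lower bounds for a fixed load are harder. Sections 5 and 6 obtain them from explicit singular global minimizers for a smooth, frame-indifferent, isotropic material. Their stress is carried by straight lines, as in tension field theory [8, 12]. For $p>4$, a bounded load produces a Dirac contact force and the exact order $\gamma^{-\rho_*}$. For every $p>3$, each exponent above $\rho_*$ is excluded by a fixed load in some $L^q$, $q>1$. All examples use that only the contact boundary has to stay above the plane. Section 7 draws the consequences for the regularization weight in [10].

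## 2. Penalized contact problems in hyperelasticity

In this section, we describe the model and collect the estimates that we take over from [3, 10].

### 2.1. Setting

Fix $p>3$ and an integer $k\ge2$. Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain. Its boundary $\Gamma$ contains disjoint, nonempty, relatively open sets $\Gamma_D,\Gamma_N,\Gamma_C$ with dense union. We use continuous representatives in $W^{1,p}$ and set

$$\mathcal A:=\{y\in W^{1,p}(\Omega;\mathbb R^3): y=id\text{ on }\Gamma_D,\ \det\nabla y>0\text{ a.e.}\},\qquad \mathcal A_c:=\{y\in\mathcal A: y_3\ge0\text{ on }\Gamma_C\}.$$

A *load* is a function $u\in L^q(\Gamma_N;\mathbb R^3)$ for some $q>1$. The energies are

$$I_{\rm strain}(y):=\int_\Omega W(\nabla y)\,dx,\qquad I(y,u):=I_{\rm strain}(y)-\int_{\Gamma_N}u\cdot y\,ds,$$

$$I_\gamma(y,u):=I(y,u)+\gamma P(y),\qquad P(y):=\frac1k\int_{\Gamma_C}[-y_3]_+^k\,ds.$$

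By $\mathbb M^3_+$ we denote the $3\times3$ matrices with positive determinant.

**Assumption 2.1.**

1. $W\in C^1(\mathbb M^3_+)$ is polyconvex, $W(M)\ge c\|M\|^p$ with $c>0$, and $W(M)\to\infty$ as $\det M\to0$.
2. $\|W'(M)M^T\|\le K(W(M)+1)$ and $\|M^TW'(M)\|\le K(W(M)+1)$.
3. The identity belongs to $\mathcal A_c$ and minimizes $I_{\rm strain}$ there.
4. There is $d>0$ with $x_3\ge d$ on $\Gamma_D$.
5. $\Gamma_C$ is flat and satisfies a uniform interior cone condition in its plane.

**Remark 2.2.** These are the hypotheses of ([10], Thm. 3.8), together with the second inequality in (2). If $W$ is frame-indifferent and isotropic, then $W(M^T)=W(M)$, so the second inequality follows from the first. The coercivity in the minors required in [10] follows from (1), with exponents $p/2$ and $p/3$.

In place of (4), [10] asks for invertible $C^1$ maps, one for each $\varepsilon>0$, that are $O(\varepsilon)$-close to $id$ in $W^{1,\infty}$, fix $\Gamma_D$, and send $\{z_3\ge-\varepsilon\}$ into $\{z_3\ge0\}$. This is equivalent. Given (4), take $z\mapsto z+e_3\int_{z_3}^\infty j$, where $j$ is continuous, supported in $[-\varepsilon,d]$, has integral $\varepsilon$, and $0\le j<\min\{1,\varepsilon/d\}$. Conversely, such maps force $x_3\ge0$ for $x\in\Gamma_D$. They fix $x$ and move $(x_1,x_2,-\varepsilon)$ by at least $\varepsilon$, so $\varepsilon\le C\varepsilon(x_3+\varepsilon)$. Letting $\varepsilon\to0$ gives (4).

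Both the constrained and the penalized problem have minimizers ([10], Thms. 2.6 and 2.7). We write $y_\gamma$ for any minimizer of $I_\gamma(\cdot,u)$ in $\mathcal A$ and study

$$G(\gamma,u):=\min_{\mathcal A_c}I(\cdot,u)-\min_{\mathcal A}I_\gamma(\cdot,u)\ge0,\qquad \varepsilon_\gamma:=\max_{\overline{\Gamma_C}}\,[-(y_\gamma)_3]_+ .$$

We will often use the identities

$$(1-\beta_*)(p-1)=2,\qquad 3-(1-\beta_*)p=\beta_*. \tag{2.1}$$

Throughout, $\zeta:[0,\infty[\,\to[0,1]$ is smooth and nonincreasing, with $\zeta=1$ on $[0,\frac12]$ and $\zeta=0$ on $[1,\infty[$.

### 2.2. Lifting of deformations

Here and in Section 3, constants depend on $u$ only through an upper bound for $\|u\|_{L^1}$. They do not depend on $\gamma$ or on the choice of $y_\gamma$. The first lemma is due to Ball [3].

**Lemma 2.3.** *If $\|B-Id\|$ is sufficiently small, then for all $M\in\mathbb M^3_+$,*

$$|W(BM)-W(M)|+|W(MB)-W(M)|\le C\|B-Id\|(W(M)+1).$$

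*Proof.* Let $B_t=Id+t(B-Id)$. By Assumption 2.1(2), the derivatives of $\log(W(B_tM)+1)$ and $\log(W(MB_t)+1)$ with respect to $t\in[0,1]$ are bounded by $C\|B-Id\|$. □

Choose a smooth $\xi:\mathbb R\to[0,1]$ with $\xi=1$ on $]-\infty,0]$ and $\xi=0$ on $[d,\infty[$, and put $\psi_t(z):=z+t\xi(z_3)e_3$. If $v\in\mathcal A$, $I_{\rm strain}(v)\le C$, and $t\ge0$ is small, then $\psi_t\circ v\in\mathcal A$ and

$$I(\psi_t\circ v,u)\le I(v,u)+Ct,\qquad [-(\psi_t\circ v)_3]_+\le[-v_3-t]_+ . \tag{2.2}$$

The next lemma summarizes the argument of ([10], Sect. 3).

**Lemma 2.4.** *We have*

$$I_{\rm strain}(y_\gamma)+\gamma P(y_\gamma)+\|y_\gamma\|_{C^{1-3/p}(\overline\Omega)}\le C. \tag{2.3}$$

*Let $x_0\in\overline{\Gamma_C}$ satisfy $(y_\gamma)_3(x_0)=-\varepsilon_\gamma$. If $|y_\gamma(x)-y_\gamma(x_0)|\le C|x-x_0|^\beta$ on $\Gamma_C$ for some $\beta>0$, then*

$$P(y_\gamma)\ge c\,\varepsilon_\gamma^{k+2/\beta}. \tag{2.4}$$

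*Finally, for all sufficiently large $\gamma$,*

$$G(\gamma,u)+\gamma P(y_\gamma)=\min_{\mathcal A_c}I(\cdot,u)-I(y_\gamma,u)\le C\varepsilon_\gamma. \tag{2.5}$$

*Proof.* Morrey's inequality gives $\|y\|_{C^{1-3/p}}\le C(1+I_{\rm strain}(y)^{1/p})$ on $\mathcal A$. Hence (2.3) follows from $I_\gamma(y_\gamma,u)\le I(id,u)$.

Under the Hölder bound, $(y_\gamma)_3\le-\varepsilon_\gamma/2$ on $\Gamma_C\cap B_r(x_0)$ with $r=c\varepsilon_\gamma^{1/\beta}\le1$. By the cone condition, this set has area at least $cr^2$, which gives (2.4).

With $\beta=1-3/p$, (2.3) and (2.4) show that $\varepsilon_\gamma\to0$ uniformly. For large $\gamma$, we may therefore use (2.2) with $t=\varepsilon_\gamma$. Since $\psi_t\circ y_\gamma\in\mathcal A_c$, we obtain (2.5). □

## 3. An improved rate of the energy

To improve (1.1), we need a better Hölder exponent at the point of deepest penetration. We remove a boundary layer by an inner variation and compensate for the additional penetration by lifting.

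**Proposition 3.1.** *Let Assumption 2.1 hold, and let $x_0\in\Gamma$ satisfy $(y_\gamma)_3(x_0)\le0$. Then*

$$|y_\gamma(x)-y_\gamma(x_0)|\le C|x-x_0|^{\beta_*}\qquad\text{for all }x\in\Gamma.$$

*Proof.* Write $y=y_\gamma$. Since $y_3\ge d$ on $\Gamma_D$, (2.3) bounds the distance from $x_0$ to $\Gamma_D$ from below. Thus there are uniform constants $r_0,L$ with the following property. In suitable orthonormal coordinates $(x',\tau)$ centered at $x_0$, the ball $B_{r_0}$ misses $\Gamma_D$, and

$$\Omega\cap B_{r_0}=\{\tau>g(x')\}\cap B_{r_0}$$

for an $L$-Lipschitz function $g$ on $\mathbb R^2$ with $g(0)=0$. Let $e$ be the unit vector in the $\tau$-direction, and set

$$\eta(x):=\zeta(|x|/r_0),\qquad \bar\eta(x'):=\eta(x',g(x')),\qquad \Phi_h(x):=x+h\eta(x)e.$$

For small $h>0$, the map $\Phi_h$ is a diffeomorphism of $\mathbb R^3$. It is the identity outside $B_{r_0}$ and increasing on each line parallel to $e$. Hence $\Phi_h(\Omega)\subset\Omega$, and

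$$\Omega_h:=\{g(x')<\tau<g(x')+h\bar\eta(x')\}\subset\Omega\setminus\Phi_h(\Omega).$$

We take $h$ so small that $h\bar\eta$ is $1$-Lipschitz, and define

$$E_h:=\int_{\Omega_h}W(\nabla y)\,dx,\qquad \delta_h:=\max_\Gamma|y\circ\Phi_h-y|.$$

If $x=(x',g(x'))$ and $\bar\eta(x')>0$, then $\Omega_h$ contains the double cone

$$\{(z',\tau):(L+1)|z'-x'|<\tau-g(x')<h\bar\eta(x')-(L+1)|z'-x'|\}.$$

Its vertices are $x$ and $\Phi_h(x)$, and its shape depends only on $L$. Morrey's inequality on these sets gives

$$\delta_h\le Ch^{1-3/p}E_h^{1/p}. \tag{3.1}$$

In particular, $\delta_h$ is small. Lemma 2.3, a change of variables and (2.3) yield

$$I_{\rm strain}(y\circ\Phi_h)\le\int_{\Phi_h(\Omega)}W(\nabla y)\,dx+Ch\le I_{\rm strain}(y)-E_h+Ch.$$

Now let $v:=\psi_{\delta_h}\circ y\circ\Phi_h\in\mathcal A$. By (2.2),

$$P(v)\le P(y),\qquad I(v,u)\le I(y,u)-E_h+Ch+C\delta_h.$$

Minimality of $y$ and (3.1) imply $E_h\le Ch+Ch^{1-3/p}E_h^{1/p}$. By Young's inequality, $E_h\le Ch^{\beta_*}$.

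For small $h$, the layer $\Omega_h$ contains $Z_h:=\{|x'|<h,\ 0<\tau-g(x')<h\}$, which is uniformly bi-Lipschitz equivalent to a cylinder of size $h$. Therefore

$$\operatorname{osc}_{\overline{Z_h}}y\le Ch^{1-3/p+\beta_*/p}=Ch^{\beta_*}.$$

Since $\Gamma\cap\overline{B_h}\subset\overline{Z_h}$, the claim follows for $x$ near $x_0$. For all other $x$, it follows from (2.3). □

**Theorem 3.2.** *Let Assumption 2.1 hold. Uniformly for loads in a bounded subset of $L^1(\Gamma_N)$ and for large $\gamma$,*

$$\varepsilon_\gamma\le C\gamma^{-\rho_*},\qquad G(\gamma,u)\le\min_{\mathcal A_c}I(\cdot,u)-I(y_\gamma,u)\le C\gamma^{-\rho_*}.$$

*Proof.* If $\varepsilon_\gamma>0$, then Proposition 3.1, (2.4) and (2.5) give $\gamma\varepsilon_\gamma^{k+2/\beta_*}\le C\varepsilon_\gamma$. This is the first estimate. The second follows from (2.5). □

## 4. A lower bound for concentrated loads

As a uniform statement, Theorem 3.2 is sharp for standard materials. The next result applies, for instance, to $W(M)=\|M\|^p-p\,3^{p/2-1}\log\det M+C_0$, with the Frobenius norm and large $C_0$.

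**Theorem 4.1.** *Let $\Omega=\,]0,1[^3$, with top face $\Gamma_D$, bottom face $\Gamma_C$ and lateral faces $\Gamma_N$. Let Assumption 2.1 hold, and let $W(M)\le C(1+\|M\|^p)$ whenever $\det M\ge1$. Then, for large $\gamma$,*

$$\sup\{G(\gamma,u):u\in L^\infty(\Gamma_N),\ \|u\|_{L^1}\le1\}\ge c\gamma^{-\rho_*}.$$

*Proof.* Let $u_j$ be the load with resultant $-e_3$ that is uniformly distributed on $\Gamma_N\cap B_{1/j}(0)$. Every $y\in\mathcal A_c$ has $y_3(0)\ge0$, so Morrey's inequality gives

$$I(y,u_j)\ge I_{\rm strain}(y)-Cj^{3/p-1}(1+I_{\rm strain}(y)).$$

By Assumption 2.1(3), $\liminf_j\min_{\mathcal A_c}I(\cdot,u_j)\ge I_{\rm strain}(id)$.

Define $R<1$ by $\gamma R^{(k-1)\beta_*+2}=1$, and let $v(x):=x-\varepsilon R^{\beta_*}\zeta(|x|/R)e_3$. Since $\zeta'\le0$ and $x_3>0$, we have $\det\nabla v\ge1$. Hence $v\in\mathcal A$, and by (2.1),

$$\lim_{j\to\infty} I_\gamma(v,u_j)\le I_{\rm strain}(id)+CR^3+(C\varepsilon^p+C\varepsilon^k-\varepsilon)R^{\beta_*}.$$

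We fix a small $\varepsilon>0$ and note that $R^{\beta_*}=\gamma^{-\rho_*}$ and $R^3=o(R^{\beta_*})$. □

This does not exclude a better rate for each fixed load, which is the situation considered in [10]. The next two sections address that question.

## 5. Minimizers in uniaxial tension

### 5.1. The material

Let $\sigma_1\ge\sigma_2\ge\sigma_3$ denote singular values. We need a material that responds only to the largest stretch when that stretch dominates.

**Lemma 5.1.** *Let $0<\theta<1<J_0$. There is a frame-indifferent, isotropic $W\in C^\infty(\mathbb M^3_+)$ that satisfies Assumption 2.1(1) and (2), is minimal exactly on $SO(3)$, and obeys*

$$W(M)\ge\sigma_1(M)^p,\quad\text{with equality if }\ \sigma_2(M)\le\theta\sigma_1(M)\ \text{ and }\ \det M\ge J_0. \tag{5.1}$$

*Proof.* Let $\kappa$ be a smooth probability density with mean $1$, supported in $[\frac{2\theta}{1+\theta},\frac2{1+\theta}]$. For $\lambda\in\mathbb R^3$, define

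$$\mathcal N(\lambda):=\int_{\mathbb R^3}\max_i(t_i|\lambda_i|)\,\kappa(t_1)\kappa(t_2)\kappa(t_3)\,dt.$$

This norm is invariant under permutations and sign changes. Substituting $t_i\lambda_i$ for $t_i$ shows that it is smooth on $]0,\infty[^3$. Moreover, $\mathcal N(\lambda)\ge|\lambda_1|$, with equality if $|\lambda_2|,|\lambda_3|\le\theta|\lambda_1|$.

Put $N(M):=\mathcal N(\sigma_1,\sigma_2,\sigma_3)$. By von Neumann's theorem, a norm with these invariances, evaluated at the singular values, is a norm on matrices ([4], Thm. IV.2.1). A smooth symmetric function of the singular values is smooth on $\mathbb M^3_+$ [2]. Thus $N$ is convex, and it is smooth on $\mathbb M^3_+$.

Choose a smooth nonincreasing $\chi$ with $\chi=1$ on $]0,1]$ and $\chi=0$ on $[J_0,\infty[$, and set

$$W(M):=N(M)^p+H(\det M),\qquad H(J):=\frac p3N(Id)^p\int_J^\infty\frac{\chi(t)}t\,dt.$$

The function $H$ is convex and nonnegative, blows up at $0$, and vanishes for $J\ge J_0$. This gives Assumption 2.1(1) and (5.1). Assumption 2.1(2) holds because $N'$ and $JH'(J)$ are bounded.

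Convexity, symmetry and the inequality of arithmetic and geometric means give $N(M)\ge N(Id)(\det M)^{1/3}$, with equality exactly if $\sigma_1=\sigma_2=\sigma_3$. The derivative of $N(Id)^pJ^{p/3}+H(J)$ has the sign of $J^{p/3}-\chi(J)$. This function is therefore minimal only at $J=1$, and $W$ is minimal exactly on $SO(3)$. □

### 5.2. Tension states

For this material, global minimality can be verified by a convexity argument. We place the singular point at the origin and move the reference configuration afterwards.

**Definition 5.2 (Tension state).** Let $\Omega_0$ be a bounded Lipschitz domain with boundary parts as in Section 2.1. Suppose that $\Gamma_C$ is a convex planar circular sector with vertex $0\notin\overline{\Gamma_D}$. We call $y\in W^{1,p}(\Omega_0;\mathbb R^3)$ a *tension state of order* $a\in[\beta_*,1[$ if the following conditions hold.

**(T1)** There is an orientation preserving rigid motion $T$ with $y=T$ on $\Gamma_D$ and $T_3>0$ on $\overline{\Gamma_D\cup\Gamma_C}$. Moreover, $y_3\ge0$ on $\Gamma_C$.

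**(T2)** The gradient $\nabla y$ and its singular values satisfy $\sup\sigma_2/\sigma_1<1$, $\ \inf\det\nabla y>1$, and

$$c|x|^{a-1}\le\sigma_1\le C|x|^{a-1},\qquad |(\nabla y)^{-1}e_3|\le C|x|^{1-a}.$$

**(T3)** Let $S:=p\,\sigma_1^{p-1}m\otimes n$, where $m,n$ are unit vectors with $\nabla y\,n=\sigma_1m$. There are a load $u$ and a finite measure $\mu\ge0$ on $\overline{\Gamma_C}\cap\{y_3=0\}$ such that

$$\int_{\Omega_0}S:\nabla v\,dx=\int_{\Gamma_N}u\cdot v\,ds+\int v_3\,d\mu \tag{5.2}$$

for all $v\in W^{1,p}$ that vanish on $\Gamma_D$. Further, $\mu(B_R(0))\ge cR^{2-(1-a)(p-1)}$ for small $R$.

We define

$$\nu(a):=3-(1-a)p,\qquad \rho(a):=\frac{\nu(a)}{ka+2-\nu(a)}.$$

The denominator equals $ka+(1-a)p-1\ge1$. Thus $\rho$ is continuous, and $\rho(\beta_*)=\rho_*$ by (2.1).

**Proposition 5.3.** *Let $y$ be a tension state of order $a$. Take $W$ from Lemma 5.1 with $\sup\sigma_2/\sigma_1<\theta<1<J_0<\inf\det\nabla y$. Then the problem on $\Omega=T(\Omega_0)$ with load $u\circ T^{-1}$ satisfies Assumption 2.1, and $y\circ T^{-1}$ is a global minimizer in $\mathcal A_c$. For large $\gamma$,*

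$$G(\gamma,u\circ T^{-1})\ge c\gamma^{-\rho(a)}.$$

*Proof.* Assumption 2.1 follows from Lemma 5.1, (T1) and the shape of $\Gamma_C$. By isotropy, we may compute on $\Omega_0$ with the boundary condition $v=T$ on $\Gamma_D$.

For every $M\in\mathbb M^3_+$, (5.1), the convexity of $t^p$ and the inequality $\sigma_1(M)\ge m\cdot Mn$ imply

$$W(M)\ge W(\nabla y)+S:(M-\nabla y).$$

Let $v$ be admissible for the constrained problem. Testing (5.2) with $v-y$ gives

$$I(v,u)\ge I(y,u)+\int v_3\,d\mu\ge I(y,u).$$

Hence $y$ is a global minimizer.

Next, let $v:=y-\phi e_3$ with $\phi(x):=\varepsilon R^a\zeta(|x|/R)$, where $R$ is so small that $\phi=0$ on $\Gamma_D$. The gradient of $\phi$ is supported in $\{R/2\le|x|\le R\}$, and there $|\nabla\phi|\le C\varepsilon\sigma_1$. If $\varepsilon$ is small, independently of $R$, then (T2) yields

$$\det\nabla v=\big(1-\nabla\phi\cdot(\nabla y)^{-1}e_3\big)\det\nabla y\ge J_0.$$

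Since singular values are Lipschitz continuous, the segment from $\nabla y$ to $\nabla v$ also stays in the cone $\{\sigma_2\le\theta\sigma_1\}\setminus\{0\}$. Near this cone, $\sigma_1^2$ is a simple eigenvalue of $M^TM$, so $\sigma_1^p$ is smooth. By homogeneity, its Hessian is bounded by $C\sigma_1^{p-2}$ on the cone. Its derivative at $\nabla y$ is $S$. Thus (5.1) gives

$$W(\nabla v)\le W(\nabla y)+S:\nabla(v-y)+C\sigma_1^{p-2}|\nabla\phi|^2 .$$

We integrate and use (T3):

$$I(v,u)-I(y,u)\le-\varepsilon R^a\mu(B_{R/2})+C\varepsilon^2R^{\nu(a)}\le(C\varepsilon^2-c\varepsilon)R^{\nu(a)}.$$

Since $y_3\ge0$ on $\Gamma_C$, we also have $P(v)\le C\varepsilon^kR^{ka+2}$. Choose $R$ by $\gamma R^{ka+2}=R^{\nu(a)}$. For a small fixed $\varepsilon$, we obtain

$$I_\gamma(v,u)\le I(y,u)-cR^{\nu(a)}=I(y,u)-c\gamma^{-\rho(a)}. \qquad\square$$

The proof also shows that $S=W'(\nabla y)$. Hence (5.2) is the weak equilibrium equation, and $\mu e_3$ is the contact force.

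### 5.3. The Dirichlet boundary

Condition (T1) requires $y$ to be exactly rigid on a piece of the boundary. We arrange this by a small relabeling of the lines of tension.

**Lemma 5.4.** *Let $y_0$ be smooth near $\bar x$, with*

$$\nabla y_0(\bar x)=Q\big(Id+(\lambda-1)n\otimes n\big),\qquad Q\in SO(3),\quad |n|=1,\quad\lambda>1.$$

*Put $\bar z:=y_0(\bar x)$ and $T(x):=\bar z+Q(x-\bar x)$. Let $(\ell,\varrho)\in\mathbb R^2\times\mathbb R$ be smooth coordinates near $\bar z$ with $\nabla\varrho(\bar z)=Qn$. Then there are a smooth surface $\Sigma$ through $\bar x$, with normal $n$ at $\bar x$, and diffeomorphisms $\vartheta$ of $\mathbb R^2$ fixing $\bar\ell:=\ell(\bar z)$, such that*

$$\vartheta\circ\ell\circ y_0=\ell\circ T,\qquad \varrho\circ y_0=\varrho\circ T\qquad\text{on }\Sigma\text{ near }\bar x.$$

*The map $\vartheta-id$ can be chosen with arbitrarily small $C^1$ norm and with support arbitrarily close to $\bar\ell$.*

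*Proof.* The function $\varrho\circ y_0-\varrho\circ T$ vanishes at $\bar x$ and has gradient $(\lambda-1)n\ne0$ there. Let $\Sigma$ be its local zero set.

On $n^\perp$, both $\nabla y_0(\bar x)$ and $\nabla T$ equal $Q$, and $\nabla\ell(\bar z)$ is injective on $(Qn)^\perp$. Hence $\ell\circ y_0$ and $\ell\circ T$ are local charts of $\Sigma$ with the same value and derivative at $\bar x$. Their transition map $\vartheta_0$ satisfies $\vartheta_0(\bar\ell)=\bar\ell$ and $D\vartheta_0(\bar\ell)=Id$. For small $t>0$, set

$$\vartheta(l):=l+\zeta(|l-\bar\ell|/t)\,(\vartheta_0(l)-l).$$

Then $\vartheta=\vartheta_0$ near $\bar\ell$ and $\|\vartheta-id\|_{C^1}=O(t)$. □

## 6. Examples

In both examples, we use spherical coordinates $x=r\,\omega(s,t)$, where

$$\omega(s,t):=(\cos t\cos s,\ \cos t\sin s,\ \sin t),\qquad |s|<\pi,\quad|t|<\pi/2.$$

### 6.1. A point force under a bounded load

The first body consists of two overlapping pyramids with a common apex. It hangs from the apex, and most of the tension runs through the thicker pyramid. The thinner one is turned far enough to hold the contact boundary above the plane.

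**Theorem 6.1.** *Let $p>4$. There are a problem satisfying Assumption 2.1, with a material from Lemma 5.1, and a load $u\in L^\infty(\Gamma_N)$ with the following properties.*

1. *The contact problem has an injective global minimizer for which $\overline{\Gamma_C}$ touches the plane in exactly one point. The contact force is a nonzero Dirac measure at this point.*
2. *For all large $\gamma$, each of $G(\gamma,u)$, $\varepsilon_\gamma$ and $\min_{\mathcal A_c}I(\cdot,u)-I(y_\gamma,u)$ lies between $c\gamma^{-\rho_*}$ and $C\gamma^{-\rho_*}$.*

*Proof.* We construct a tension state of order $\beta_*$. Since $p>4$, we have $\beta_*>1/3$. We can therefore choose $b$, then $s_0$ and $\alpha$ close to $\pi/2$, and finally a small $\delta>0$, such that

$$\tfrac13<b<\min\{\beta_*,\tfrac12\},\qquad 0<s_0<\alpha<\tfrac\pi2,\qquad \tfrac\pi2<b(2s_0+\alpha)<\pi,\qquad \frac b{\cos\delta}<\beta_*. \tag{6.1}$$

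*The cone.* For $0<\delta'<\delta$, let

$$K_+:=\{r\omega(s,t): r>0,\ |s-s_0|<\alpha,\ |\tan t|<\delta\cos(s-s_0)\},$$

$$K_-:=\{r\omega(s,t): r>0,\ |s+s_0|<\alpha,\ |\tan t|<\delta'\cos(s+s_0)\}.$$

Each is an intersection of four open half-spaces and contains $e_1$. Each is therefore the epigraph of a Lipschitz function in the direction $e_1$, and so is $K:=K_+\cup K_-$. Let $D$ be the spherical polygon $K\cap S^2$, and let $E$ be its closed edge on which $s=-s_0-\alpha$.

*The directions of tension.* Define $f_0(\omega(s,t)):=\omega(bs,bt)$. On $\overline D$, this map is smooth, injective and orientation preserving. The singular values of its derivative are $b$ and $b\cos(bt)/\cos t$, and both lie in $[b,b/\cos\delta]$.

The set $K_+\cap S^2$ is symmetric about $s=s_0$ and about $t=0$. The integral of $f_0$ over it is therefore a multiple of $\omega(bs_0,0)$. The factor is positive because $\cos(bt)\cos(b(s-s_0))>0$.

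As $\delta'\to0$, the vector $\int_Df_0\,d\omega$ converges to this integral, and $f_0(E)$ shrinks to $\omega(-b(s_0+\alpha),0)$. The angle between these two directions is $b(2s_0+\alpha)$, which is obtuse by (6.1). We can thus fix $\delta'$ and a point $\bar\omega=\omega(\bar s,0)\in D$ near $E$ such that

$$f_0\cdot\int_Df_0\,d\omega<0\qquad\text{on }E\cup\{\bar\omega\}. \tag{6.2}$$

*The deformation.* Let $y_0(r\omega):=b^{-1}r^{\beta_*}f_0(\omega)$. At $\bar x:=\bar\omega$, the radial stretch is $\beta_*/b>1$ and both tangential stretches equal $1$. Lemma 5.4 applies with $n=\bar\omega$, $\varrho(z)=|z|$, and $\ell$ a chart for $z/|z|$. We regard $\vartheta$ as a diffeomorphism of $S^2$ and set

$$f:=\vartheta\circ f_0,\qquad y(r\omega):=b^{-1}r^{\beta_*}f(\omega).$$

Near $\bar x$, the surface $\Sigma$ is a radial graph. By a cutoff, we obtain a smooth function $\hat r$ on $S^2$, uniformly as close to $1$ as we wish, whose radial graph agrees with $\Sigma$ near $\bar x$. Let

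$$\Omega_0:=\{r\omega:\omega\in D,\ 0<r<\hat r(\omega)\}.$$

This is a Lipschitz domain: it coincides with $K$ near the apex, and elsewhere it is a smooth diffeomorphic image of $D\times\,]0,1[$. The map $y$ is injective, and

$$\nabla y=b^{-1}r^{\beta_*-1}(\beta_*f\otimes\omega+Df),\qquad Df(\omega):\omega^\perp\to f(\omega)^\perp .$$

By (2.1), $y\in W^{1,p}(\Omega_0)$.

For $f=f_0$ and $\hat r=1$, we would have $\sigma_2/\sigma_1\le b/(\beta_*\cos\delta)<1$ and $\det\nabla y\ge\beta_*/b>1$. We choose $\vartheta-id$ and $\hat r-1$ so small that $\sup\sigma_2/\sigma_1<1$, $\inf\det\nabla y>1$ and (6.2) remain valid. All three singular values are comparable to $r^{\beta_*-1}$, so (T2) holds, also after any rotation of the image.

*The boundary conditions.* By (6.2), $F:=\int_Df\,d\omega\ne0$. We compose $f$, $y$ and $T$ with a rotation so that $F=-|F|e_3$. Then $f_3>0$ on $E\cup\{\bar\omega\}$. Consequently, both

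$$T(\bar x)=b^{-1}f(\bar\omega)\qquad\text{and}\qquad T(0)=(b^{-1}-1)f(\bar\omega)$$

have a positive third component.

Let $\Gamma_D$ be a small neighborhood of $\bar x$ in $\Sigma$. Let $\Gamma_C$ be the relative interior of the planar sector $\{r\omega:\omega\in E,\ 0<r<r_1\}$ with small $r_1$, and put $\Gamma_N:=\partial\Omega_0\setminus\overline{\Gamma_D\cup\Gamma_C}$. Then (T1) holds, and $y_3>0$ on $\overline{\Gamma_C}\setminus\{0\}$.

*Equilibrium.* By (2.1), $S=c_0r^{-2}f\otimes\omega$ with $c_0=p(\beta_*/b)^{p-1}$. For $v\in C^1(\overline{\Omega_0})$,

$$\int_{\Omega_0}S:\nabla v\,dx=c_0\int_D\int_0^{\hat r(\omega)}f\cdot\partial_rv\,dr\,d\omega=c_0\int_Df(\omega)\cdot v(\hat r(\omega)\omega)\,d\omega+c_0|F|\,v_3(0).$$

This extends to $W^{1,p}$ by density, since $S\in L^{p/(p-1)}$. Hence (T3) holds with $\mu=c_0|F|\delta_0$. The load vanishes on the lateral faces. On the outer cap it equals $c_0f/(\hat r\sqrt{\hat r^2+|\nabla\hat r|^2})$, so it is bounded.

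Proposition 5.3 now gives (1) and $G\ge c\gamma^{-\rho_*}$. The remaining estimates follow from (2.5) and Theorem 3.2. □

### 6.2. A fixed load for every $p>3$

The condition $p>4$ was needed to make the angle in (6.1) obtuse. In the second example, all lines of tension are vertical, and the load is singular.

**Theorem 6.2.** *Let $p>3$ and $\rho>\rho_*$. There are a problem satisfying Assumption 2.1, with a material from Lemma 5.1, an exponent $q>1$ and a load $u\in L^q(\Gamma_N)$ such that*

$$\gamma^\rho G(\gamma,u)\to\infty\quad\text{and}\quad\gamma^\rho\varepsilon_\gamma\to\infty\qquad\text{as }\gamma\to\infty.$$

*Proof.* Choose $a\in\,]\beta_*,1[$ with $\rho(a)<\rho$. Then $\alpha:=(1-a)(p-1)<2$. By Proposition 5.3 and (2.5), it suffices to construct a tension state of order $a$.

*A $p$-harmonic function and its flow lines.* With $A:=(a^2U^2+U'^2)^{1/2}$, consider the initial value problems

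$$(\cos t\,A^{p-2}U')'+a(2-\alpha)\cos t\,A^{p-2}U=0,\qquad U(0)=0,\quad U'(0)=1,$$

$$U'V'+aUV=0,\qquad V(0)=1.$$

At the initial point, the coefficient of $U''$ equals $p-1$. Hence there are smooth solutions on some interval $[-t_0,t_0]$, $t_0<1$, with $U'>0$ and $V>0$. Put

$$w:=r^aU(t),\qquad \ell_0:=rV(t)(\cos s,\sin s).$$

In the orthonormal spherical frame, $\nabla w=r^{a-1}(aUe_r+U'e_t)$. The two equations therefore say that

$$\operatorname{div}(|\nabla w|^{p-2}\nabla w)=0,\qquad \nabla\ell_0\,\nabla w=0. \tag{6.3}$$

The singular values of $\nabla\ell_0$ are $(V^2+V'^2)^{1/2}$ and $V/\cos t$. The determinant of $\nabla(\ell_0,w)$ never vanishes and equals $r^{a-1}$ at $t=0$, so it is positive.

*The deformation.* Let $\bar x:=\omega(\frac12,\frac{t_0}2)$. At this point, set $n:=\nabla w/|\nabla w|$ and $B:=(\nabla\ell_0\nabla\ell_0^T)^{-1/2}$. The rows of $B\nabla\ell_0(\bar x)$, together with $n$, form a matrix $Q\in SO(3)$.

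For large $\Lambda$, Lemma 5.4 applies to $y_0:=(B\ell_0,\Lambda w)$, with $\lambda=\Lambda|\nabla w(\bar x)|$, $\ell(z)=(z_1,z_2)$ and $\varrho(z)=z_3$. We choose $\|D\vartheta-Id\|\le\frac12$ and set

$$y:=(\vartheta(B\ell_0),\Lambda w).$$

Since $n\cdot e_t>0$, the surface $\Sigma$ is locally a graph over $(r,s)$. By a cutoff, we obtain a smooth function $\tau(r,s)\in[0,t_0[$, supported near $(1,\frac12)$, whose graph agrees with $\Sigma$ near $\bar x$. Let

$$\Omega_0:=\{r\omega(s,t):0<r<2,\ 0<s<1,\ -\arctan(t_0\cos s)<t<\tau(r,s)\}.$$

Near $0$, this is a convex polyhedral cone. Elsewhere it is a smooth diffeomorphic image of a box. Thus $\Omega_0$ is a Lipschitz domain.

By (6.3), one singular value of $\nabla y$ is $\Lambda|\nabla w|=\Lambda r^{a-1}A(t)\ge c\Lambda$. The other two lie between positive constants independent of $\Lambda$. Also, $|(\nabla y)^{-1}e_3|=(\Lambda|\nabla w|)^{-1}$. Hence (T2) holds for large $\Lambda$, and $y\in W^{1,p}$ because $\nu(a)>0$.

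*The boundary conditions.* Since $w(\bar x)>0$, both $T_3(\bar x)=\Lambda w(\bar x)$ and $T_3(0)=\Lambda w(\bar x)-n\cdot\bar x$ are positive for large $\Lambda$. Let $\Gamma_D$ be a small neighborhood of $\bar x$ in $\Sigma$, let $\Gamma_C:=\{t=0,\ 0<s<1,\ 0<r<r_1\}$ with small $r_1$, and put $\Gamma_N:=\partial\Omega_0\setminus\overline{\Gamma_D\cup\Gamma_C}$. Then $y_3=0$ on $\Gamma_C$, and (T1) holds.

*Equilibrium.* The stress $S=p\Lambda^{p-1}|\nabla w|^{p-2}e_3\otimes\nabla w$ is divergence free, and $|S|\le Cr^{-\alpha}$. For $v\in C^1(\overline{\Omega_0})$, we integrate by parts on $\Omega_0\setminus B_\varepsilon(0)$. The term on the small sphere is $O(\varepsilon^{2-\alpha})$. With the outer normal $n_\Gamma$, we obtain

$$\int_{\Omega_0}S:\nabla v\,dx=\int_{\partial\Omega_0}Sn_\Gamma\cdot v\,ds,$$

and this extends to $W^{1,p}$ by density.

On $\Gamma_N$, put $u:=Sn_\Gamma$. It belongs to $L^q$ for $1<q<2/\alpha$. On $\Gamma_C$, we have $n_\Gamma=e_3$ and $Sn_\Gamma=p\Lambda^{p-1}r^{-\alpha}e_3$. Thus (T3) holds with $d\mu=p\Lambda^{p-1}r^{-\alpha}\,ds$. □

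## 7. Consequences for the modified regularization

For optimal control, Schiela and Stoecklein add the tracking term, with a weight $\varphi(\gamma)\to0$, to the penalized energy. Their convergence result ([10], Assumption 5.7 and Thm. 5.8) requires

$$G(\gamma,u)/\varphi(\gamma)\to0 \tag{7.1}$$

at an optimal control $u$. Since that control is unknown, one wants a weight for which (7.1) always holds. Theorems 3.2, 6.1 and 6.2 give the following answer.

**Corollary 7.1.** *If $\gamma^{\rho_*}\varphi(\gamma)\to\infty$, then (7.1) holds for every problem satisfying Assumption 2.1 and every load. For $p>4$, this condition is also necessary, even for isotropic materials and bounded loads. For every $p>3$ and $\rho>\rho_*$, the weight $\gamma^{-\rho}$ violates (7.1) for some problem and load.*

**Remark 7.2.** The examples also apply to smaller $p$, since ([10], Assumption 2.1) imposes no upper bound of order $p$ on $W$. A material from Lemma 5.1 with exponent $\tilde p>3$ satisfies that assumption for $p=3$, with cofactor exponent $\tilde p/2$. If $\tilde p>4$, it also does so for $p=2$. The deformations of finite energy do not change.

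Letting $\tilde p\downarrow3$ in Theorem 6.2 shows that no positive exponent is valid for all problems and loads with $p=3$.

Letting $\tilde p\downarrow4$ in Theorem 6.1 shows that no exponent above $1/(k+5)$ is valid in general in the control setting $p=q=2$, $k\le4$, of [10]. In particular, the weight $\gamma^{-1/4}$, used there with $k=3$, does not satisfy (7.1) for all admissible problems. This concerns the sufficient condition (7.1); we do not claim that optimal controls fail to converge.

## 8. Conclusion and outlook

Under Assumption 2.1, the optimal exponent is $\rho_*$ for every $p>3$. It is always below $1/(k+1)$, so a proof of the faster convergence observed in [10] needs additional hypotheses.

Three questions remain open. First, for $3<p\le4$ our fixed loads are unbounded, and we do not know the optimal exponent for bounded ones. Second, the fixed-load examples use a material that is not strictly polyconvex, although Theorem 4.1 has no such restriction. Finally, all our lower bounds let unconstrained parts of the body pass below the plane. They do not apply to models in which the whole body is confined.
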